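# Removing the Exponential Sample Complexity of Multi-class SVM via Resistance Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular regularization rests on the view that small angles between coefficient vectors make a multi-class support vector machine (MSVM) overfit. We test this view on $K$-class data that stay at distance $\gamma$ from the decision boundary. Even for constant $\gamma$, MSVM and softmax regression can need $2^{K^{0.99}}$ samples to reach a small constant error. This holds with or without angular regularization and for every choice of regularization parameters. The loss is avoidable. We introduce a regularizer that models the classes as an electrical network, and obtain a polynomial-time learner with error $O((K/\gamma^2+K\log K)/m)$ from $m$ samples, whatever the angles are. For $\gamma\le1/\sqrt{\log K}$, no learner has a better rate, even when the coefficient vectors are promised to be orthonormal. We also show that the optimal online mistake bound is $\Theta(K/\gamma^2+K\log K)$.

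## 1 Introduction

A linear classifier for $K$ classes keeps one coefficient vector $w_k$ per class and predicts the class with the highest score $\langle w_k,x\rangle$. It is commonly trained by MSVM [Weston and Watkins, 1998; Crammer and Singer, 2001]. For two classes, the justification is geometric: if the inputs lie in the unit ball at distance $\gamma$ from the boundary, about $1/\gamma^2$ samples suffice in any dimension. For more classes, MSVM controls score gaps rather than distances. The two differ by the factor $\|w_y-w_k\|$, which for unit vectors is essentially the angle between them.

Li *et al.* [2017] attributed overfitting to small angles and proposed a log-determinant regularizer that enlarges them (AR-MSVM). In their generalization bound, however, the angle enters only the confidence term. Two questions remain. Do small angles make a multi-class problem hard? Does enlarging them remove the difficulty?

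In this paper, we answer both questions for data separated by a geometric margin (Table 1). Small angles can be exponentially costly for MSVM. Enlarging them does not help, since on some problems every accurate classifier has two nearly identical coefficient vectors. Yet such problems are barely harder than those with orthonormal vectors, provided that each pair of classes is regularized at its own scale.

**Table 1:** Samples for a small constant error under geometric margin $\gamma$, in unrestricted dimension. The first three rows follow from known techniques (Section 5), and $\tilde O$ hides logarithmic factors.

| Method | Samples |
|---|---|
| MSVM, if the target has unit vectors at angles $\ge\theta$ | $\tilde O(K/(\gamma\theta)^2)$ |
| One-versus-one SVM | $\tilde O(K^2/\gamma^2)$ |
| Random projection | $\tilde O(K/\gamma^2)$ |
| MSVM, AR-MSVM, softmax at $\gamma=1/90$ (Theorem 4) | $\ge2^{K^{0.99}}$ for large $K$ |
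| Resistance regularization (Theorem 2) | $O(K/\gamma^2+K\log K)$ |
| Any learner, orthonormal target (Theorem 2) | $\Omega(K/\gamma^2)$ |

Our contributions are:

- We propose a resistance regularizer that converts geometric margin into ordinary margin with no dependence on the angles.
- We give a polynomial-time learner whose sample complexity is optimal up to a constant for $\gamma\le1/\sqrt{\log K}$.
- We determine the optimal online mistake bound up to a constant, also in the presence of outliers.
- We prove that MSVM, AR-MSVM and softmax regression are exponentially suboptimal.

Section 2 constructs the regularizer and Section 3 analyzes it. Section 4 proves the lower bound for the standard methods. Section 5 discusses earlier work and Section 6 concludes.

## 2 Methods

Throughout, $K\ge2$, $0<\gamma\le1/7$, and inputs $x\in\mathbb R^D$ satisfy $\|x\|\le1$. Implicit constants are universal.

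### 2.1 MSVM and Geometric Margin

Let $W\in\mathbb R^{D\times K}$ have distinct columns $w_k$. An example $(x,y)$ has *geometric margin* $\gamma$ under $W$ if

$$\langle w_y-w_k,x\rangle\ge\gamma\|w_y-w_k\|\quad\text{for all }k\ne y.\tag{1}$$

Equivalently, the ball of radius $\gamma$ around $x$ lies in the closed decision region of $y$. A sample or distribution is *$\gamma$-separable* if a single $W$ satisfies (1) on all of its examples.

For a score vector $z=W^\top x$, the Crammer–Singer, Weston–Watkins and softmax losses $\ell(z,y)$ are respectively

$$\max_{k\ne y}(1+z_k-z_y)_+,\qquad\sum_{k\ne y}(1+z_k-z_y)_+,\qquad\log\sum_ke^{z_k-z_y}.$$

Given examples $(x_1,y_1),\dots,(x_m,y_m)$, the standard methods minimize

$$\frac1m\sum_{t=1}^m\ell(W^\top x_t,y_t)+\frac\lambda2\|W\|_F^2+\frac\beta2\widehat{\mathcal R}(W),\tag{2}$$

where $\lambda>0$, $\beta\ge0$ and

$$\widehat{\mathcal R}(W)=\log\operatorname{tr}(W^\top W)-\tfrac1K\log\det(W^\top W).$$

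This is the angular regularizer of Li *et al.* [2017], and the term is omitted when $\beta=0$. It is scale invariant, and it is infinite when $W$ has rank below $K$. By the AM–GM inequality, it is smallest when $W^\top W$ is a positive multiple of the identity.

### 2.2 A Resistance Regularizer

Let $H$ be a connected graph on the classes, with a length $d_{ij}>0$ on each edge. Define

$$\Omega_H(W)=\sum_{\{i,j\}\in H}\frac{\|w_i-w_j\|^2}{d_{ij}^2}=\operatorname{tr}(WLW^\top),\qquad L=\sum_{\{i,j\}\in H}\frac{v_{ij}v_{ij}^\top}{d_{ij}^2},$$

where $v_{ij}\in\mathbb R^K$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Viewing each edge as a resistor of resistance $d_{ij}^2$, the effective resistance between any two classes is $r_{ij}=v_{ij}^\top L^+v_{ij}$. We replace the common score gap of MSVM by the requirement

$$\langle w_y-w_k,x\rangle\ge\sqrt{r_{yk}}\quad\text{for all }k\ne y.\tag{3}$$

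Put $\rho=(\gamma/(3K))^K$ and $T=\lceil384K/\gamma^2\rceil$. Let $\mathcal G$ be the family of connected graphs with at most $2K$ edges whose lengths are powers of two in $[\rho,2]$. Listing the edges and their lengths gives

$$\log|\mathcal G|\le2K\log\!\big(K^2(2+\log_2(1/\rho))\big)=O\big(K\log K+K\log\log(1/\gamma)\big).\tag{4}$$

**Theorem 1.** *For every $\gamma$-separable sample, there are $H\in\mathcal G$ and $W$ such that $\Omega_H(W)\le T$ and every example satisfies (3). They can be computed from the sample and $\gamma$ in $\operatorname{poly}(m,K,D,\log(1/\gamma))$ arithmetic operations.*

The proof needs two lemmas. The first limits the range of scales in a classifier.

**Lemma 1.** *For every $W$ with distinct columns, there is $W'$ with $\|w'_k\|\le1/2$ and $\|w'_i-w'_j\|\ge\rho$ for $i\ne j$, such that every example with geometric margin $\gamma$ under $W$ has geometric margin $\gamma/2$ under $W'$.*

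**Proof.** Take a Euclidean minimum spanning tree of the columns, with edge lengths $l_1\ge\dots\ge l_{K-1}$. Put $\eta=\gamma/(3K)$ and

$$l'_1=\frac1{2K},\qquad l'_{s+1}=l'_s\max\{l_{s+1}/l_s,\ \eta\}.$$

The new lengths are nonincreasing, and the factors $c_s=l'_s/l_s$ are nondecreasing. Define $W'$ by setting $w'_1=0$ and multiplying the vector along tree edge $s$ by $c_s$. Then $\|w'_k\|\le1/2$.

Fix $i\ne j$, put $d=\|w_i-w_j\|$, and let $s$ be the smallest index on the tree path from $i$ to $j$. Minimality of the tree gives $d\ge l_s$. For any other edge $t$ of the path, either $c_t=c_s$, or some ratio between $s$ and $t$ was raised to $\eta$, so that $l'_t\le\eta l'_s$. In both cases,

$$0\le(c_t-c_s)l_t\le\eta l'_s\le\eta c_sd.$$

Summing along the path yields

$$\|(w'_i-w'_j)-c_s(w_i-w_j)\|\le\tfrac\gamma3c_sd.$$

Hence $\frac23c_sd\le\|w'_i-w'_j\|\le\frac43c_sd$, and the lower bound is at least $\frac23l'_s\ge\rho$. Finally, $\langle w_i-w_j,x\rangle\ge\gamma d$ implies $\langle w'_i-w'_j,x\rangle\ge\frac{2\gamma}3c_sd\ge\frac\gamma2\|w'_i-w'_j\|$. □

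The second lemma shows that $2K$ edges control all pairs of classes.

**Lemma 2.** *Given any positive lengths $d_{ij}$ on all pairs, one can find in polynomial time a connected graph with at most $2K$ edges, carrying these lengths, such that $r_{ij}\le3d_{ij}^2$ for all pairs.*

**Proof.** Start from a minimum spanning tree. While some pair has $r_{ij}>3d_{ij}^2$, add it as an edge. It is not already an edge, since edges satisfy $r_{ij}\le d_{ij}^2$.

Let $Z$ be the sum of $\prod_{e\in F}d_e^{-2}$ over the spanning trees $F$ of the current graph. By the matrix-tree theorem and the matrix determinant lemma, each addition multiplies $Z$ by $1+r_{ij}/d_{ij}^2>4$. On the other hand, the minimum spanning tree contributes the largest term of $Z$. After $t$ additions, therefore,

$$4^t\le\binom{K-1+t}{K-1}\le2^{K-1+t},$$

which gives $t\le K-1$. □

**Proof of Theorem 1.** Consider the convex set of matrices whose columns lie in the span of the inputs and satisfy

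$$\|w_k\|\le1\ \ (\text{all }k),\qquad\langle w_{y_t}-w_k,x_t\rangle\ge\tfrac\gamma4\max\{\|w_{y_t}-w_k\|,\rho\}\ \ (\text{all }t,\ k\ne y_t).\tag{5}$$

Apply Lemma 1 to a separating matrix and project the result onto this span. It satisfies (5) with $1/2$ in place of $1$ and $\gamma/2$ in place of $\gamma/4$. The set therefore contains a Frobenius ball of radius $\gamma\rho/10$. As $\log(1/\rho)=K\log(3K/\gamma)$, the ellipsoid method finds a member $W$ within the stated time.

Let $d_{ij}$ be the least power of two that is at least $\max\{\|w_i-w_j\|,\rho\}$, and take $H$ from Lemma 2. Then $H\in\mathcal G$, $\Omega_H(W)\le2K$, and

$$\langle w_{y_t}-w_k,x_t\rangle\ge\tfrac\gamma8d_{y_tk}\ge\tfrac\gamma{8\sqrt3}\sqrt{r_{y_tk}}.$$

Multiplying $W$ by $8\sqrt3/\gamma$ completes the proof. □

### 2.3 Learning with Resistance Regularization

For a fixed $H$, the *$H$-perceptron* starts at $U=0$. Given an example $(x,y)$ and a class $k\ne y$ with $\langle u_y-u_k,x\rangle\le0$, it can perform the update

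$$U\leftarrow U+x(L^+v_{yk})^\top/\sqrt{r_{yk}}.\tag{6}$$

**Lemma 3.** *If $\Omega_H(W)\le T$ and all examples used for updates satisfy (3) under $W$, then there are at most $T$ updates.*

**Proof.** We follow Novikoff [1962], using the semi-inner product $\langle A,B\rangle_L=\operatorname{tr}(ALB^\top)$. The increment $\Delta$ in (6) satisfies $\langle\Delta,\Delta\rangle_L=\|x\|^2\le1$ and $\langle A,\Delta\rangle_L=\langle Av_{yk},x\rangle/\sqrt{r_{yk}}$ for every $A$. Thus $\langle U,\Delta\rangle_L\le0$ and $\langle W,\Delta\rangle_L\ge1$. After $t$ updates, $\langle U,U\rangle_L\le t$, and so $t\le\langle W,U\rangle_L\le\sqrt{Tt}$. □

The *resistance-regularized machine* (RRM) first computes $H$ by Theorem 1. It then runs the $H$-perceptron until no update is possible, always choosing the first eligible example and the smallest eligible $k$. RRM runs in time $\operatorname{poly}(m,K,D,1/\gamma)$ and outputs an ordinary linear classifier. It works in the span of the inputs, so it also applies to kernels.

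## 3 Analysis

For a distribution of examples, let $\operatorname{err}(W)$ be the probability that $\langle w_y-w_k,x\rangle\le0$ for some $k\ne y$. The upper bounds below hold in every dimension. The lower bounds use dimension $O(K/\gamma^2)$.

**Theorem 2.** *For every $\gamma$-separable distribution, with probability at least $1-\delta$ over $m$ independent examples, the output $U$ of RRM satisfies*

$$\operatorname{err}(U)=O\!\left(\frac{K/\gamma^2+K\log K+\log(1/\delta)}m\right).$$

*Conversely, for $\epsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega((K/\gamma^2+\log(1/\delta))/\epsilon)$ examples to guarantee error $\epsilon$ with probability $1-\delta$. This holds even if the separating matrix has orthonormal columns.*

The bounds match when $\gamma\le1/\sqrt{\log K}$. In that range, a promise of right angles improves the sample complexity by at most a constant factor.

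In online learning, the learner predicts each label before seeing it. Here the bounds match for all $K$ and $\gamma$.

**Theorem 3.** *Consider finite sequences that become $\gamma$-separable after at most $V$ examples are deleted. The optimal worst-case number of mistakes is*

$$\Theta(K/\gamma^2+K\log K+V).$$

*The upper bound is attained by a deterministic learner that does not know $V$. The lower bound holds in expectation for randomized learners.*

For orthonormal columns and $V=0$, the multi-class perceptron [Crammer and Singer, 2003] makes $O(K/\gamma^2)$ mistakes. The worst-case online price of dropping the orthonormality promise is thus an additive term of order $K\log K$.

### 3.1 Proof of the Upper Bounds

**Theorem 2.** We use the block argument for stable compression [Bousquet *et al.*, 2020; Hanneke and Kontorovich, 2021]. The claim is trivial for $m<2T$. Otherwise, divide the indices into $2T$ fixed blocks, each of size at least $m/(4T)$. For $H\in\mathcal G$ and a union $I$ of $T$ blocks, let $U_{H,I}$ be the result of running the $H$-perceptron on the examples in $I$, with the selection rule of RRM, for at most $T$ updates.

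The matrix $U_{H,I}$ is independent of the examples outside $I$, of which there are at least $m/4$. The probability that it has error above $\epsilon$ and classifies all of them correctly is at most $e^{-\epsilon m/4}$. There are at most $|\mathcal G|4^T$ pairs $(H,I)$.

Let $H$ be the graph selected by RRM. By Theorem 1 and Lemma 3, its updates use at most $T$ examples, and these lie in some union $I$ of $T$ blocks. Deleting examples that are never selected does not change the run. So $U=U_{H,I}$, and $U$ classifies the whole sample correctly. A union bound gives, with probability at least $1-\delta$,

$$\operatorname{err}(U)\le\frac4m\big(T\log4+\log|\mathcal G|+\log(1/\delta)\big).$$

Now apply (4). □

**Theorem 3.** We use weighted majority with splitting [Littlestone and Warmuth, 1994; Auer and Long, 1999]. Begin with one $H$-perceptron of weight $1$ for each $H\in\mathcal G$. Each votes for a class of highest score, and the learner predicts a class of largest total weight. Nothing changes after a correct prediction.

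After a mistake, replace each perceptron that voted wrongly by two copies, each with a quarter of its weight. One copy performs (6), with $k$ the class it voted for, and the other stays unchanged. At least half of the weight voted wrongly, so the total weight is multiplied by at most $3/4$.

Apply Theorem 1 to the undeleted examples to obtain $H$. Follow the descendant of the $H$-perceptron that, at each split, updates exactly when the example is undeleted. By Lemma 3 it splits at most $T+V$ times. After $N$ mistakes,

$$4^{-(T+V)}\le|\mathcal G|(3/4)^N,$$

so $N=O(T+V+\log|\mathcal G|)$. □

### 3.2 Proof of the Lower Bounds

**Lemma 4.** *There are $\Omega(K/\gamma^2)$ inputs, each with two candidate labels, such that every choice of candidates is $\gamma$-separable by a matrix with orthonormal columns.*

**Proof.** Put $q=\lfloor1/(2\gamma^2)\rfloor\ge24$. Take orthonormal vectors $f_p$ and $e_{ps}$ for $p\le\lfloor K/2\rfloor$ and $s\le q$, and let $x_{ps}=(f_p+e_{ps})/\sqrt2$. Given signs $\sigma_{ps}$, set

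$$g_p=q^{-1/2}\sum_s\sigma_{ps}e_{ps},\qquad w_{2p-1}=\frac{f_p+g_p}{\sqrt2},\qquad w_{2p}=\frac{f_p-g_p}{\sqrt2}.$$

If $K$ is odd, add a unit column orthogonal to all of these vectors. At $x_{ps}$, classes $2p-1$ and $2p$ score $(1\pm\sigma_{ps}/\sqrt q)/2$, and all others score zero. The sign thus selects the label, with geometric margin at least $1/\sqrt{2q}\ge\gamma$. □

These inputs form a shattered set for a binary problem. The lower bound of Theorem 2 follows from the VC lower bound: learning a class of VC dimension $d\ge2$ takes $\Omega((d+\log(1/\delta))/\epsilon)$ examples in the stated range of $\epsilon$ and $\delta$ [Blumer *et al.*, 1989; Ehrenfeucht *et al.*, 1989].

**Lemma 5.** *Every online learner makes $\Omega(K\log K)$ expected mistakes on some $\frac17$-separable sequence.*

**Proof.** Let $e_0,\dots,e_K$ be orthonormal. For a ranking $\pi$ of the classes, put $a_k=4^{\pi(k)}$ and $w_k=a_k(2e_k-e_0)$. At $x=(e_0+e_i+e_j)/\sqrt3$, the winner $y$ is the higher ranked of $i$ and $j$. For every $k\ne y$,

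$$\langle w_y-w_k,x\rangle\ge\frac3{5\sqrt3}(a_y+a_k),\qquad\|w_y-w_k\|\le\sqrt5\,(a_y+a_k).$$

The geometric margin is therefore at least $3/(5\sqrt{15})>1/7$.

Run binary insertion sort on the classes, present each comparison as an input, and answer it by a fair coin. The answers are always consistent with some ranking. Inserting class $t$ takes at least $\lfloor\log_2t\rfloor$ comparisons, and each causes a mistake with probability at least $1/2$. □

Random labels on the inputs of Lemma 4 force $\Omega(K/\gamma^2)$ expected mistakes, and $V$ randomly labeled outliers force at least $V/2$. The largest of the three bounds is at least a third of their sum, which proves the lower bound of Theorem 3. □

## 4 Comparison with MSVM and AR-MSVM

We now construct a distribution on which RRM succeeds and every minimizer of (2) fails.

### 4.1 Setup

Fix integers $K\ge3$ and $M\ge10$, and let $D=100KM^2$. Number the classes $0,\dots,K-1$ and the coordinate vectors $e_0,\dots,e_{D-1}$. Let $n=2^h$ be the largest power of two that is at most $K-1$, so that $n\ge K/2$. Identify classes $1,\dots,n$ with $\{0,1\}^h$ in lexicographic order. An example is drawn in three steps.

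1. Choose $l\in\{1,\dots,h\}$ and a prefix in $\{0,1\}^{l-1}$ uniformly. Extend the prefix by $0$ to begin $i$ and by $1$ to begin $j$. Complete both with independent uniform bits. Call the law of this pair $i<j$ by $\nu$.
2. Let $p_{ij}(s,t)=e_0+(s+2)e_i+(t+2)e_j$. Choose uniformly one of the five labeled *prototypes* in Table 2.
3. Output $x=(p_{ij}(s,t)+\xi)/16$ with the prototype's label, where $\xi$ is uniform on $\{\pm D^{-1/2}\}^D$.

**Table 2:** The prototypes of a pair $i<j$.

| $(s,t)$ | $(1,12)$ | $(1,-12)$ | $(-1,1)$ | $(-1,-1)$ | $(-3,-1)$ |
|---|---|---|---|---|---|
| Label | $i$ | $i$ | $j$ | $0$ | $0$ |

Prototypes have norm at most $\sqrt{206}$, so $\|x\|\le1$. To check separability, put $a_0=0$, $a_k=25^{-k}$ for $k\ge1$, and $w_k^*=a_k(e_k-2e_0)$. At $p_{ij}(s,t)$, class $i$ scores $a_is$, class $j$ scores $a_jt$, and every other class $k$ scores $-2a_k$. Since $a_i\ge25a_j$, the label $y$ beats each $k\ne y$ by at least $(a_y+a_k)/2$. The noise changes this gap by at most $3(a_y+a_k)/\sqrt D\le(a_y+a_k)/10$. As $\|w_y^*-w_k^*\|\le\sqrt5(a_y+a_k)$, the geometric margin is at least $0.4/(16\sqrt5)>1/90$.

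### 4.2 Results

**Theorem 4.** *Draw $m$ examples from this $\frac1{90}$-separable distribution, where $10\le m\le M$. With probability at least $0.98$, simultaneously for all three losses, all $\lambda>0$ and all $\beta\ge0$, every minimizer $W$ of (2) satisfies*

$$(K/2)^{\,1-6\operatorname{err}(W)^{1/4}}\le7\log_2(KM).$$

Fix $0<a<1$ and take $M=\lfloor2^{K^a}\rfloor$. As $K\to\infty$, the error is at least $((1-a)/6)^4-o(1)$ at each of these sample sizes. Similarly, reaching error $(\log_2K)^{-4}$ takes $2^{\Omega(K)}$ samples in the worst case. Cross-validation cannot help, because the statement covers all $\lambda$ and $\beta$ at once. On the same distribution, RRM reaches error $\epsilon$ with $O(K\log K/\epsilon)$ samples at constant confidence.

The theorem concerns the high-dimensional regime, in which margin bounds are needed. Some growth of $D$ with $M$ is unavoidable, since every consistent linear classifier generalizes once $m\gg KD\log K$.

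### 4.3 Accuracy Forces Two Vectors Together

We first show that long paths survive the deletion of a small fraction of the pairs.

**Lemma 6.** *Let $E$ be a set of pairs with $\nu(E)\ge1-\zeta$. Then there are classes $i_1<\dots<i_P$, with all consecutive pairs in $E$, such that $P\ge n^{1-2\zeta^{1/4}}$.*

**Proof.** Let $P$ be the largest number of vertices on such a path, and let $\phi(i)$ be the largest number on one starting at $i$. Then $\phi$ takes at most $P$ values, and $\phi(i)>\phi(j)$ on $E$.

Condition on the prefix $u\in\{0,1\}^{l-1}$ in the definition of $\nu$. Let $\mu_0,\mu_1$ be the laws of $\phi(i),\phi(j)$, and put $o_u=\sum_c\min\{\mu_0(c),\mu_1(c)\}$. By conditional independence,

$$\zeta_u:=\Pr[\phi(i)\le\phi(j)\mid u]=\sum_{c\le c'}\mu_0(c)\mu_1(c')\ge o_u^2/2.$$

Let $I$ be uniform on $\{0,1\}^h$. Given that its first $l-1$ bits are $u$, its next bit can be guessed from $\phi(I)$ with error probability $o_u/2$. The binary entropy of $p$ is at most $2\sqrt p$ bits. By Fano's inequality, the conditional entropy of that bit is at most $2\sqrt{o_u/2}\le2\zeta_u^{1/4}$.

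The average of $\zeta_u$ over $l$ and $u$ is at most $\zeta$. The chain rule and Jensen's inequality give

$$h-\log_2P\le\mathsf H(I\mid\phi(I))\le2h\zeta^{1/4}.\qquad\square$$

**Lemma 7.** *For any $W$, put $P_0=(K/2)^{1-6\operatorname{err}(W)^{1/4}}$. Some class $j\ne0$ satisfies*

$$\|w_j-w_0\|\le6\sqrt D\,2^{-P_0}\|W\|_F.$$

**Proof.** For any vector $b$, the variable $X=\langle b,\xi\rangle$ is symmetric, with $\mathbb EX^2=\|b\|^2/D$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X\le-\|b\|/(2\sqrt D)]\ge3/32$. So if the error of $W$ conditional on a prototype $(p,y)$ is below $3/32$, then

$$\langle w_y-w_k,p\rangle>\frac{\|w_y-w_k\|}{2\sqrt D}\quad\text{for all }k\ne y.\tag{7}$$

Let $E$ consist of the pairs whose five prototypes all satisfy (7). Any other pair has conditional error at least $3/160$, so $\nu(E)\ge1-54\operatorname{err}(W)$. Lemma 6 gives a path in $E$ with $P\ge P_0$ vertices.

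Put $c_k=\langle w_k-w_0,e_k\rangle$. For $(i,j)\in E$, the functions $z_k(s,t)=\langle w_k-w_0,p_{ij}(s,t)\rangle$ are affine:

$$z_i=A+c_is+Bt,\qquad z_j=A'+B's+c_jt.$$

From $z_i(1,-12)>0>z_i(-1,-1)$ we get $11B<2c_i$. Therefore

$$z_i(1,12)=z_i(-1,-1)+2c_i+13B<\tfrac{48}{11}c_i.$$

From $z_j(-1,1)>0>z_j(-3,-1)$ we get $B'>-c_j$. Therefore

$$z_j(1,12)=z_j(-1,1)+2B'+11c_j>9c_j.$$

Applying (7) at $(-1,1)$ and $(-1,-1)$ also gives

$$2c_j=z_j(-1,1)-z_j(-1,-1)>\|w_j-w_0\|/\sqrt D.\tag{8}$$

Since $z_i(1,12)>z_j(1,12)$, we conclude that $c_i>2c_j>0$.

Thus $c_k$ at least halves at each step of the path, and its first value is at most $\sqrt2\|W\|_F$. If $P\ge2$, then (8) at the last vertex gives $\|w_j-w_0\|\le2\sqrt D\cdot2^{1-P}\sqrt2\|W\|_F$, as required. If $P=1$, the claim follows from $\|w_j-w_0\|\le\sqrt2\|W\|_F$. □

### 4.4 Regularization Keeps Them Apart

**Lemma 8.** *Suppose that $D>m+K$, the Gram matrix of the inputs has smallest eigenvalue at least $1/1024$, and some example has label $0$. Put $\kappa=1/(20000Km)$. Then every minimizer of (2) satisfies $\|w_j-w_0\|\ge\kappa\|W\|_F$ for all $j\ne0$.*

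**Proof.** Suppose that $\|w_j-w_0\|<\tau:=\kappa\|W\|_F$. Fix an index $t$ with $y_t=0$.

*Step 1: $\tau<0.01$.* Let $b_1,\dots,b_m$ be the dual basis of the inputs within their span. Its Gram matrix has norm at most $1024$. The matrix $W_0$ with columns $\sum_{t':y_{t'}=k}b_{t'}$ gives score $1$ to each training label and score $0$ to the other classes. It satisfies $W_0^\top W_0\preceq1024mI$. Choose $Q$ with $K$ orthonormal columns orthogonal to the inputs, and set

$$W_1=W_0+Q(1024mI-W_0^\top W_0)^{1/2}.$$

This matrix has the same training scores, minimizes $\widehat{\mathcal R}$, and has $\|W_1\|_F=32\sqrt{Km}$.

Put $s=\|W\|_F/\|W_1\|_F$. Both hinge losses vanish at $W_1$, so for them optimality of $W$ gives $s\le1$. For softmax, comparison with $sW_1$ shows that the average loss of $W$ is at most $Ke^{-s}$. Its loss on example $t$ is at least $\log(1+e^{-\tau})\ge e^{-\tau}/2$. Hence $s\le\tau+\log(2Km)$. Since $\tau=32\kappa\sqrt{Km}\,s\le s/2$, we get $s\le2\log(2Km)$. In all cases $s\le3\sqrt{Km}$, and so $\tau\le96\kappa Km<0.01$.

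*Step 2: $\lambda\|W\|_F\le2K$.* Each loss is $2K$-Lipschitz in $W$ for the Frobenius norm, and $\widehat{\mathcal R}$ is scale invariant. If the inequality failed, shrinking $W$ slightly would decrease (2).

*Step 3: an improving perturbation.* Choose a unit vector $f$ orthogonal to all inputs and all columns of $W$. Put $b=b_t+f$, so that $\|b\|^2\le1025$. Replace $w_0$ by $w_0+\tau b$ and $w_j$ by $w_j-\tau b$.

Only the scores of example $t$ change: $z_0$ rises by $\tau$ and $z_j$ falls by $\tau$. Throughout this move, $z_0-z_j\le3\tau<0.03$. Each hinge loss therefore falls by at least $\tau$. The softmax probability of class $0$ stays below $3/4$, so the softmax loss falls by at least $\tau/4$. In every case, the average loss falls by at least $\tau/(4m)$.

The squared Frobenius norm rises by at most $2\tau^2\|b\|+2\tau^2\|b\|^2\le2200\tau^2$. By Step 2, the second term of (2) rises by at most

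$$1100\lambda\tau^2\le2200K\kappa\tau=0.11\,\tau/m.$$

If $\beta>0$, then $W$ has full column rank. Replacing the columns $w_0,w_j$ by their sum and difference multiplies $\det(W^\top W)$ by a fixed constant. In this representation, the perturbation changes only the difference column. Its distance from the span of the other columns was less than $\tau$. It is now at least $2\tau$, because of its component along $f$. The determinant thus grows by a factor of at least $4$, and $\widehat{\mathcal R}$ changes by at most $2200\kappa^2-(\log4)/K<0$.

Altogether (2) strictly decreases, a contradiction. □

**Proof of Theorem 4.** Restrict the vectors $16x_t$ to their last $D-K$ coordinates, which contain only noise. Their Gram matrix has diagonal entries $1-K/D\ge3/4$. Its off-diagonal part has expected squared Frobenius norm at most $m^2/D$. By Markov's inequality, that norm exceeds $1/2$ with probability at most $4m^2/D\le1/75$. Outside this event, the restricted Gram matrix has smallest eigenvalue at least $1/4$, so that of the inputs is at least $1/1024$. Label $0$ is absent with probability at most $(3/5)^{10}$. Hence Lemma 8 applies with probability at least $0.98$.

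If $W=0$, its error is $1$ and the claim is trivial. Otherwise, Lemmas 7 and 8 give

$$2^{P_0}\le6\sqrt D/\kappa\le1.2\cdot10^6(KM)^2\le(KM)^7,$$

where the last step uses $KM\ge30$. □

## 5 Related Work

### 5.1 Multi-class Classification

Generalization bounds for MSVM, such as those of Lei *et al.* [2019], are stated in terms of score gaps and a norm of $W$. For unit columns at angles at least $\theta$, condition (1) gives a score gap of order $\gamma\theta$, which explains the first row of Table 1. Pairwise methods avoid $\theta$ but pay for $K^2$ separators [Platt *et al.*, 1999]. Random projection [Arriaga and Vempala, 2006], followed by linear programming, gives the third row. It multiplies $K/\gamma^2$ by logarithmic factors, which Theorem 2 removes. Guruganesh *et al.* [2021] study a distance-based online loss and obtain a bound quadratic in $K$ that depends on the dimension. Tatsumi and Tanino [2014] and Hao *et al.* [2024] design training objectives around pairwise geometric margins. To our knowledge, these works do not determine the optimal rates under (1).

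The closest lower bound is due to Diakonikolas *et al.* [2026]. They show that the multi-class perceptron needs $K^{\Omega(\log K)}$ samples to reach error $1/\operatorname{poly}(K)$ under Gaussian inputs. Their target is a decision list whose weights must grow geometrically, and our construction uses the same mechanism. Theorem 4 holds at constant geometric margin and constant error, and it applies to exact regularized minimizers. The ingredient that allows constant error, Lemma 6, is a weighted form of depth robustness [Erdős *et al.*, 1975; Schnitger, 1983]. Lemma 5 embeds the problem of learning a total order [Goldman *et al.*, 1993].

### 5.2 Angular and Graph Regularizers

Angle-based penalties have been used for ensembles [Yu *et al.*, 2011], latent variable models [Xie *et al.*, 2015] and MSVM [Li *et al.*, 2017]. The bound of Li *et al.* concerns excess hinge risk within a norm-bounded class, so it does not conflict with Theorem 4. Our worst-case results also leave room for gains on particular datasets.

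Perceptrons regularized by a *given* graph or hierarchy are well known [Dekel *et al.*, 2004; Herbster and Pontil, 2006; Cavallanti *et al.*, 2010], and Lemma 3 is of this kind. Theorem 1 shows that geometric margin alone supplies a suitable graph with a short description. Up to constants, the existence part of Lemma 2 also follows from optimal design [Kiefer and Wolfowitz, 1960] and spectral sparsification [Batson *et al.*, 2012]. Compressing large gaps between scales, as in Lemma 1, is familiar from metric sketching [Indyk and Wagner, 2017].

## 6 Conclusion

Under a geometric margin, small angles can cost MSVM exponentially many samples, and angular regularization does not repair this. The cost comes from regularizing all pairs of classes at one scale. A sparse resistor network on the classes removes it and yields the optimal online mistake bound, as well as the optimal sample complexity for $\gamma\le1/\sqrt{\log K}$.

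Two points remain open. For larger margins, the bounds in Theorem 2 differ by a factor of at most $O(\log K)$. The learner attaining the exact rate in Theorem 3, unlike RRM, does not run in polynomial time.
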